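# Honest fixed-size confidence sets with variable and subject selection: the optimal sample size for a given pool, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subjects with correlated responses are recruited from a finite pool, and a confidence ball of prescribed radius $d$ is reported for the regression vector. We ask how many subjects are needed when few variables are effective but coverage must hold at every parameter value. For the linear marginal model with sub-Gaussian errors dominated by a known working covariance, we show that a min–max design criterion determines this number, up to logarithmic factors in the sample size and in the radius. We assume that the effective coefficients are at least $d$ in size, that no single subject resolves the parameter at scale $d$, and that the whole pool suffices for the full model with a logarithmic margin. The covariates are otherwise arbitrary. The lower bound covers all response-adaptive recruiting and stopping rules, and one three-stage procedure attains the upper bound without knowing the effective variables. An asymptotic version covers generalized estimating equations with smooth links in fixed dimension.

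**Keywords:** Adaptive sampling; Generalized estimating equations; Honest confidence set; Optimal design; Stopping time; Variable selection.

## 1. Introduction

In many longitudinal studies, covariates are on file for a large pool of subjects, while responses can be collected or processed for only a few. The usual analysis is by generalized estimating equations (GEE; Liang and Zeger, 1986), and a natural goal is a confidence set of prescribed size (Chow and Robbins, 1965). One may hope to save subjects in two ways: by discarding variables that have no effect (Wang and Chang, 2013), and by choosing informative subjects (Wang, Yang and Stufken, 2019).

Chen, Wang and Chang (2019) combined the two ideas. Their procedure recruits by a D-criterion, shrinks small coefficients to zero, and stops when an ellipsoid for the remaining coefficients is small enough. In their simulations, its sample size is comparable to that of an oracle who knows which $p_0$ of the $p$ variables are effective. Their coverage theorem fixes the parameter and lets $d\to0$. It therefore gives no protection against many small coefficients that are discarded together.

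We call a procedure *honest* if it has the nominal coverage at every parameter value. Honesty is known to be costly when the design is given (Li, 1989; Pötscher, 2009). For independent random covariates and small $d$, the results of Nickl and van de Geer (2013) correspond to a sample size of order at least $\sqrt p/d^2$, against $p_0/d^2$ for the oracle. Carpentier et al. (2019) give sequential certificates of accuracy, again for random measurements. At the other extreme, suppose that any covariate vector in a ball may be used repeatedly. Arias-Castro (2012) showed that a signal is then detected near-optimally by repeating a few random vectors; see Maiti, Xu and Jamieson (2026) for related work on norm estimation in linear bandits. These results do not say what can be done with a given pool in which each subject is available only once.

We answer that question. We define a criterion $\rho_S(n)$ that depends only on the covariates. It is the smallest mean squared error with which $n$ subjects can fit the submodel $S$, when the omitted coefficients have the worst distribution that no choice of $n$ subjects can detect. Let $n_S(r)$ be the first $n$ with $\rho_S(n)<r$. Let $N^*(S,d)$ be the least worst-case expected sample size of an honest procedure, when the effective set is $S$ and the effective coefficients are at least $d$ in size. For the linear model, under the error and pool conditions (C1)–(C3) below and at a fixed confidence level of at least $0.9$, we prove

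$$
n_S(C_0Ld^2)-1\;\lesssim\;N^*(S,d)\;\lesssim\;\log(2p)\,n_S\{d^2/(C_0L)\}.
$$

Here $C_0$ is an absolute constant and $L$ is logarithmic in the pool size.

The answer depends on features of the pool that its covariance matrix does not show. In a regular pool made of large strata of like subjects, the oracle order $p_0/d^2$ is honestly attainable up to logarithms. In a pool of polynomial size with independent random signs as covariates, every procedure needs order $\sqrt p/d^2$ subjects, up to logarithms. Moreover, an honest procedure can use far fewer than $\sqrt p/d^2$ subjects only by recruiting a strongly unbalanced sample.

The variance-plus-bias form of the criterion goes back to Box and Draper (1959). Priors on omitted terms were used for design by DuMouchel and Jones (1994), and Goos et al. (2005) combined variance, bias and lack-of-fit criteria with weights chosen by the user. Wiens (2015) surveys robust design. In the present problem the class of departures is not chosen by the user: it is determined by the pool and by $n$, and the lower bound shows that it is the right class.

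Section 2 gives the model, the criterion, the procedure and the main theorems. Section 3 evaluates the criterion in examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Model

The pool has $M$ subjects. Subject $i$ has a known $m_i\times p$ covariate matrix $X_i$ and a response vector

$$
y_i=X_i\beta+e_i ,
$$

which is seen only if the subject is recruited. Both $y_i$ and $X_i$ have been premultiplied by the inverse square root of a known working covariance. Nonlinear links are treated in Section 2.5.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. For weights $\xi\in[0,\infty)^M$ and a set $\mathcal D$ of subjects, put

$$
H(\xi)=\sum_i\xi_iX_i^\top X_i,\qquad H_{\mathcal D}=H(1_{\mathcal D}),\qquad \tilde\beta_{\mathcal D}=H_{\mathcal D}^{-1}\sum_{i\in\mathcal D}X_i^\top y_i .
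$$

Thus $\tilde\beta_{\mathcal D}$ is the full-model GEE estimate from $\mathcal D$. The matrix $H(\mathbf 1)$ of the whole pool is assumed nonsingular.

Fix $d>0$, $0<\alpha\le0.1$ and $\kappa\ge\max_i\|X_i\|$. Define

$$
L=\log\frac{1+M\kappa^2d^2}{\alpha},\qquad C_0=10^5,\qquad r=\frac{d^2}{C_0L}.
$$

We make no attempt to optimize constants. Our conditions are as follows.

- **(C1)** The $e_i$ are independent, $E\exp\{u^\top(e_i-Ee_i)\}\le\exp(\|u\|^2/2)$ for all $u$, and $\sum_i\|Ee_i\|^2\le1$.
- **(C2)** $\kappa d\le1$.
- **(C3)** $\operatorname{tr}H(\mathbf 1)^{-1}<r$.

Condition (C1) leaves the within-subject correlation unknown and allows it to vary between subjects. The small bias it permits is used only for nonlinear links. Condition (C2) says that one subject cannot resolve $\beta$ at scale $d$. Condition (C3) says that the whole pool suffices for the full model.

A *procedure* sees all the $X_i$ and recruits distinct subjects one at a time. Its choices may depend on past responses and on independent randomization. It stops after $N$ subjects and reports the ball of radius $d$ about an estimate $\hat\beta$. It is *honest* if

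$$
\mathrm{pr}_\beta(\|\hat\beta-\beta\|\le d)\ge1-\alpha
$$

for all $\beta\in\mathbb R^p$ and all errors satisfying (C1). An ellipsoid with longest axis $2d$ lies in such a ball, so our lower bounds apply to ellipsoids too.

### 2.2 A design criterion

For an integer $1\le n\le M$, the set of designs is

$$
\Xi_n=\Big\{\xi\in(0,1]^M:\sum_i\xi_i\le n\Big\}.
$$

Fix $S\subseteq[p]=\{1,\dots,p\}$, with complement $T$. Let $\mathbb R^S$ denote the vectors that vanish on $T$. Partition $H=H(\xi)$ according to $(S,T)$ and put

$$
\Gamma(\xi)=H_{SS}^{-1}H_{ST},\qquad J(\xi)=H_{TT}-H_{TS}H_{SS}^{-1}H_{ST},\qquad B(\xi)=I+\Gamma(\xi)^\top\Gamma(\xi).
$$

Empty blocks contribute zero. If the omitted coefficients $\beta_T$ have second moment matrix $A$, then the estimate that sets them to zero has, under standard normal errors, mean squared error

$$
\Phi(\xi,A)=\operatorname{tr}H_{SS}(\xi)^{-1}+\operatorname{tr}\{B(\xi)A\}.
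$$

The matrix $J(\xi)$ is the information about $\beta_T$. A fixed design cannot reliably distinguish $\beta_T\sim N(0,A)$ from $\beta_T=0$ when $\|J^{1/2}AJ^{1/2}\|_F$ is small. We therefore define

$$
\mathcal A_n=\big\{A\succeq0:\ \|J(\xi)^{1/2}AJ(\xi)^{1/2}\|_F\le1\ \text{ for all }\xi\in\Xi_n\big\}
$$

and

$$
\rho_S(n)=\inf_{\xi\in\Xi_n}\ \max_{A\in\mathcal A_n}\Phi(\xi,A),\qquad n_S(t)=\min\{n\le M:\rho_S(n)<t\}. \tag{1}
$$

The set $\mathcal A_n$ is compact and convex, and $\rho_S(n)$ is nonincreasing in $n$. Replacing $\mathcal A_n$ by $\{0\}$ gives the oracle's A-optimality criterion.

**Lemma 1.** *For every $S$ and $n$, the following hold.*

*(a) $(n\kappa^2)^{-1}\le\rho_S(n)\le\inf_{\xi\in\Xi_n}\operatorname{tr}H(\xi)^{-1}=\rho_{[p]}(n)$.*

*(b) Some $A\in\mathcal A_n$ satisfies $\Phi(\xi,A)\ge\rho_S(n)/2$ for all $\xi\in\Xi_n$.*

*Suppose further that $\xi^*\in\Xi_n$ and $\max_{A\in\mathcal A_n}\Phi(\xi^*,A)<t$.*

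*(c) Some $\xi\in\Xi_n$ satisfies $H(\xi)\succeq I/(2t)$.*

*(d) If $T\neq\emptyset$, there is a random pair $(\xi,Q)$ taking finitely many values, with $\xi\in\Xi_n$ and $Q\succeq0$, such that*

$$
\|J(\xi)^{-1/2}QJ(\xi)^{-1/2}\|_F\le1,\qquad EQ\succeq B(\xi^*)/(2t),\qquad Q\preceq2p\,EQ .
$$

Part (b) supplies a least favourable prior. Part (d) bounds the squared bias of the submodel estimate by an average of quadratic forms, each of which can be estimated from $n$ subjects. By part (a), all the $n_S(r)$ are defined under (C3), and $n_S(r)\le n_{[p]}(r)$.

### 2.3 A lower bound for sequential procedures

The criterion (1) involves only designs chosen in advance. A sequential procedure can do more, since it can steer recruiting towards directions in which the current residuals look suspicious. The next theorem limits the gain to a logarithm of the sampling fraction. It requires neither (C2) nor (C3).

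**Theorem 1.** *Let $\beta_0\in\mathbb R^S$ and $1\le n\le M$. Suppose that, under standard normal errors, an honest procedure satisfies $E_\beta N\le n/50$ for all $\beta\in\mathbb R^S$ with $\|\beta-\beta_0\|^2\le100\rho_S(n)$. Then*

$$
\rho_S(n)\le2000\,d^2\log(eM/n).
$$

The bound is local, and it applies even to a procedure designed for the particular $S$ and $\beta_0$. The loss does not depend on $p$, on $|S|$ or on the cluster sizes.

### 2.4 A three-stage procedure

Assume (C2) and (C3). The following objects depend only on the covariates.

- For each $S$, choose $\xi^S\in\Xi_n$ with $\max_{A\in\mathcal A_n}\Phi(\xi^S,A)<r$, where $n=n_S(r)$. Let $\pi^S$ be the law of the corresponding pair in Lemma 1(d).
- Put $n_0=\min_Sn_S(r)$. By Lemma 1(c), choose $\xi^0\in\Xi_{n_0}$ with $H(\xi^0)\succeq I/(2r)$.
- Choose a set $\mathcal D_*$ with $|\mathcal D_*|\le2n_{[p]}(r)$ and $\operatorname{tr}H_{\mathcal D_*}^{-1}\le6r$. The Appendix shows that one exists.

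Assign the subjects independently and uniformly to groups $0$, $1$ and $2$. To *draw $\xi$ from a group* is to keep each member $i$ of that group independently with probability $\xi_i$. Let $\mathcal D_g$ be a draw of $\xi^0$ from group $g$.

For $g=1,2$, a *sample for $\xi$ in group $g$* is the union of $\mathcal D_g$ with a fresh draw of $\xi$ from that group. Such a sample $\mathcal D$ is *adequate* if $H_{\mathcal D}\succeq H(\xi)/6$. Likewise, $\mathcal D_0$ is adequate if $H_{\mathcal D_0}\succeq H(\xi^0)/6$. Whenever a sample is inadequate, the procedure goes directly to Stage 3. A subject who occurs in several samples is recruited once, and the response is reused.

**Stage 1 (variable selection).** Recruit $\mathcal D_0$ and put $\hat S=\{j:|\tilde\beta_{\mathcal D_0,j}|>d/2\}$.

**Stage 2 (estimation and checking).** Write $S=\hat S$. Recruit a sample $\mathcal D$ for $\xi^S$ in group 1, and put

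$$
\hat\beta_S=\tilde\beta_{\mathcal D,S}+\Gamma(\xi^S)\tilde\beta_{\mathcal D,T},\qquad\hat\beta_T=0. \tag{2}
$$

If $T=\emptyset$, stop. Otherwise let $k=\lceil2\log(4/\alpha)\rceil$ and $j_*=\lfloor\log_2(4p)\rfloor$. For each $j=0,\dots,j_*$, generate $k2^j$ independent pairs $(\xi,Q)$ from $\pi^S$. For each pair, recruit samples $\mathcal D'$ and $\mathcal D''$ for $2^{-j}\xi$ in groups 1 and 2 respectively, and compute

$$
W=2^{-j}\,\tilde\beta_{\mathcal D',T}^\top\,Q\,\tilde\beta_{\mathcal D'',T}. \tag{3}
$$

If every $W$ is at most $216L$, stop and report (2).

**Stage 3 (full model).** Otherwise recruit $\mathcal D_*$ and report $\hat\beta=\tilde\beta_{\mathcal D_*}$.

Checking an estimate by an unbiased quadratic statistic follows Robins and van der Vaart (2006). Dividing the budget between a few large tests and many small ones is Levin's work investment strategy (see Goldreich, 2017).

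**Theorem 2.** *Under (C1)–(C3), this procedure has the following properties.*

*(i) It is honest.*

*(ii) For every $S$ and every $\beta\in\mathbb R^S$ with $|\beta_j|\ge d$ for all $j\in S$, it selects $\hat S=S$ and stops at Stage 2 with probability at least $1-e^{-L}$. Moreover,*

$$
E_\beta N\le C\log(1/\alpha)\log(2p)\,n_S(r).
$$

*(iii) For every $\beta\in\mathbb R^p$, $E_\beta N\le C\log(1/\alpha)\log(2p)\,n_{[p]}(r)$.*

Define $N^*(S,d)=\inf\sup E_\beta N$. The infimum is over honest procedures. The supremum is over errors satisfying (C1) and over $\beta\in\mathbb R^S$ with $|\beta_j|\ge d$ for all $j\in S$. The two theorems combine to give the main result.

**Theorem 3.** *For every pool satisfying (C2) and (C3), and every $S$,*

$$
\frac{n_S(C_0Ld^2)-1}{50}\;\le\;N^*(S,d)\;\le\;C\log(1/\alpha)\log(2p)\;n_S\Big(\frac{d^2}{C_0L}\Big).
$$

*One procedure attains the upper bound for all $S$ simultaneously.*

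**Remark 1.** Condition (C3) is necessary up to a factor of order $L$. Indeed, Lemma 3 of the Appendix, with $S=[p]$ and $n=M$, shows that no honest procedure exists unless $\operatorname{tr}H(\mathbf 1)^{-1}\le2000d^2$.

### 2.5 Smooth link functions

Now let $Ey_i=h_i(\beta)$, with working covariance $V_i(\beta)$, where $\beta$ ranges over an open convex set $\Theta$. Fix $p$ and $\alpha$, and let $d\to0$ along pools with $M=O(d^{-2})$ and bounded cluster sizes. For $\beta'\in\Theta$, the linearized pool is

$$
X_i(\beta')=V_i(\beta')^{-1/2}\,\partial h_i(\beta')/\partial\beta^\top .
$$

Write $H(\xi;\beta')$ and $n_S(t;\beta')$ for its design quantities, and let $\kappa$ be a fixed common bound on the $\|X_i(\beta')\|$.

- **(C4)** Uniformly in $i$, $d$ and $\beta$, the first two derivatives of $h_i$ are bounded, and $V_i$ is Lipschitz with eigenvalues bounded away from $0$ and $\infty$. The $y_i$ are independent, and $E\exp[u^\top\{y_i-h_i(\beta)\}]\le\exp\{u^\top V_i(\beta)u/4\}$ for all $u$.
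- **(C5)** For all $\beta'\in\Theta$, $\operatorname{tr}H(\mathbf 1;\beta')^{-1}<r/4$. An initial sample of $o(d^{-2})$ further subjects satisfying (C4) gives an estimate $\check\beta\in\Theta$ with $\|\check\beta-\beta\|=o_P(d^{1/2})$, uniformly over $\beta$ and the error laws.

Condition (C4) covers correlated binary responses with the logit link, bounded covariates and bounded $\Theta$, after $V_i$ is multiplied by a constant. For $\check\beta$, any uniformly root-$n$ consistent estimate from about $d^{-3/2}$ subjects will do. A procedure is *asymptotically honest* if the lower limit of its worst coverage, over $\Theta$ and the laws in (C4), is at least $1-\alpha$.

**Corollary 1.** *Assume (C4) and (C5). Fix $\beta_0\in\Theta$ with support $S$. For any procedure, let $\bar N$ be the supremum of $E_\beta N$ over the laws in (C4) and over $\beta\in\mathbb R^S$ with $\|\beta-\beta_0\|\le d^{1/2}$.*

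*(i) Apply the procedure of Section 2.4 to the covariates $X_i(\check\beta)$ and the responses $V_i(\check\beta)^{-1/2}\{y_i-h_i(\check\beta)\}+X_i(\check\beta)\check\beta$. It is asymptotically honest, and for small $d$,*

$$
\bar N\le C\log(1/\alpha)\log(2p)\,n_S(r/4;\beta_0).
$$

*(ii) Every asymptotically honest procedure, even if given the initial sample free of charge, satisfies for small $d$*

$$
\bar N\ge\{n_S(4C_0Ld^2;\beta_0)-1\}/50 .
$$

In this regime $L$ stays bounded as $d\to0$.

## 3. Examples

### 3.1 Stratified and unstructured pools

We return to the linear model. For $b\ge1$, call a pool *$b$-regular* if $b^{-1}I\preceq H(\mathbf 1)/M\preceq bI$ and every column of every $X_i$ has squared norm at most $b$. Let $p_0=|S|\ge1$. In every such pool the oracle's criterion is of order $p_0/n$, which corresponds to $p_0/d^2$ subjects.

**Corollary 2.** *In parts (i) and (ii), the constants depend only on $b$.*

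*(i) In every $b$-regular pool, $c\,p_0/n\le\rho_S(n)\le C(p_0+\sqrt p)/n$.*

*(ii) Suppose that a $b$-regular pool is divided into strata, and that the covariate rows within each stratum span at most $q$ dimensions. If every stratum has at least $n/p_0$ subjects, then $\rho_S(n)\le Cp_0\sqrt q/n$. In particular, if (C2) and (C3) hold and every stratum has at least $C\sqrt q\,L/d^2$ subjects, then*

$$
N^*(S,d)\le C\log(1/\alpha)\log(2p)\,L\,\frac{p_0\sqrt q}{d^2}.
$$

*(iii) Let $m_i=1$ and $M\ge Cp$, and let all covariates be independent symmetric random signs, so that we may take $\kappa=\sqrt p$. With probability at least $1-4e^{-p}$, the pool is $2$-regular and has the following property. Whenever (C2) and (C3) hold, $p_0\le p/2$ and $L\le c\sqrt p$,*

$$
N^*(S,d)\ge\frac{c\sqrt p}{L^2d^2}.
$$

If the members of a stratum share one covariate matrix, then $q$ is at most the cluster size. Suppose that $p_0$ and the cluster size are bounded and that $M$ is polynomial in $p$. The pools in (ii) and (iii) then have comparable covariance matrices and comparable oracle sample sizes. Their honest sample sizes differ by the factor $\sqrt p$, up to logarithms. Part (i) shows that the criterion allows no larger gap among regular pools.

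### 3.2 Balanced recruiting

The next result explains why the small samples in Corollary 2(ii) are concentrated in a few strata.

**Proposition 1.** *Consider any honest procedure on any pool, and let $\mathcal D$ be the set it recruits. Under standard normal errors, at every $\beta_0\in\mathbb R^p$,*

$$
\mathrm{pr}_{\beta_0}\Big(\|H_{\mathcal D}\|>\frac{\sqrt p}{500\,d^2}\Big)\ge\frac12 .
$$

Thus an honest rule that always keeps $\|H_{\mathcal D}\|\le\Lambda N$ has $E_{\beta_0}N\ge\sqrt p/(1000\Lambda d^2)$, however sparse $\beta_0$ is. Estimation is served by spreading information evenly over all directions. Checking the discarded variables cheaply requires concentrating it.

## 4. Discussion

Under (C1)–(C3), and for effective coefficients of size at least $d$, the criterion (1) describes up to logarithms how much variable selection and subject selection can save together without loss of coverage. Fully sequential recruiting is not needed at this level of accuracy. Our procedure consults the responses only to select the variables and to decide whether to fall back on the full model.

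Several questions remain. We do not know the optimal logarithmic factors, and our constants are too large for direct use. The constraint defining $\mathcal A_n$ involves a nonconcave maximization over designs, and we make no claim that (1) can be computed efficiently. When some nonzero coefficients are smaller than $d$, coverage is unaffected, but we prove only the full-model bound on the sample size. Finally, we assume a known upper bound on the scale of the errors.

## Appendix

### Technical details

We use two published results.

*Minimax theorem* (Sion, 1958). Let a continuous function on a product of two convex subsets of Euclidean spaces be convex in one argument and concave in the other. If one of the sets is compact, the infimum and supremum may be interchanged.

*Matrix Chernoff bound* (Tropp, 2012). Let $Y_i$ be independent $p\times p$ matrices with $0\preceq Y_i\preceq aI$ and $\sum_iEY_i=I$. Then $\mathrm{pr}\{\lambda_{\min}(\sum_iY_i)\le1/2\}\le pe^{-1/(8a)}$.

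We also use without comment that Schur complements and Frobenius norms are monotone on positive semidefinite matrices.

**Proof of Lemma 1.** (a) We have $H(\xi)\preceq n\kappa^2I$. If $S\ne\emptyset$, the first term of $\Phi$ is therefore at least $(n\kappa^2)^{-1}$. If $S=\emptyset$, then $vv^\top/(n\kappa^2)\in\mathcal A_n$ for every unit vector $v$, which gives the same bound. Every $A\in\mathcal A_n$ satisfies $A\preceq J(\xi)^{-1}$, and block inversion gives $\Phi(\xi,J(\xi)^{-1})=\operatorname{tr}H(\xi)^{-1}$. This proves the upper bound.

(b) With $J=J(\xi)$, put

$$
\Omega=J^{-1}-J^{-1}(J^{-1}+A)^{-1}J^{-1},\qquad\Psi(\xi,A)=\Phi(\xi,\Omega).
$$

The function $\Psi$ is continuous, and it is concave in $A$ because matrix inversion is convex. For nonsingular $A$ we have $\Omega=(J+A^{-1})^{-1}$, and hence

$$
\Psi(\xi,A)=\operatorname{tr}\{H(\xi)+\operatorname{diag}(0,A^{-1})\}^{-1}. \tag{4}
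$$

So $\Psi$ is convex in $\xi$, for singular $A$ as well by continuity. If $A\in\mathcal A_n$, then $A\preceq J^{-1}$, which gives $A/2\preceq\Omega\preceq A$ and $\Phi/2\le\Psi\le\Phi$. The minimax theorem yields

$$
\rho_S(n)/2\le\max_{A\in\mathcal A_n}\inf_{\xi\in\Xi_n}\Psi(\xi,A)\le\rho_S(n), \tag{5}
$$

and (b) follows.

(c) Put $t'=\max_{A\in\mathcal A_n}\Phi(\xi^*,A)<t$. Take $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$, and let $a=\sup_\xi\operatorname{tr}\{\Sigma H(\xi)\}$. For every design,

$$
\|J^{1/2}\Sigma_{TT}J^{1/2}\|_F\le\operatorname{tr}(J\Sigma_{TT})\le\operatorname{tr}(H\Sigma)\le a ,
$$

so $\Sigma_{TT}/a\in\mathcal A_n$. At $\xi^*$, every vector $v$ satisfies

$$
\|v\|^2\le2\|v_S+\Gamma v_T\|^2+2v_T^\top Bv_T\le2\operatorname{tr}(H_{SS}^{-1})\,v^\top Hv+2v_T^\top Bv_T .
$$

Averaging over $v\sim N(0,\Sigma)$ gives $1\le2a\,\Phi(\xi^*,\Sigma_{TT}/a)\le2at'$. By the minimax theorem, $\sup_\xi\lambda_{\min}\{H(\xi)\}\ge1/(2t')>1/(2t)$.

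(d) Call $(\xi,Q)$ admissible if $\xi\in\Xi_n$, $Q\succeq0$ and $\|J(\xi)^{-1/2}QJ(\xi)^{-1/2}\|_F\le1$. Let $\mathcal Q$ be the convex hull of the matrices $Q$ that occur in admissible pairs. For $A\succeq0$ with $\operatorname{tr}\{B(\xi^*)A\}=1$, put

$$
a=\sup_{Q\in\mathcal Q}\operatorname{tr}(QA)=\sup_\xi\|J(\xi)^{1/2}AJ(\xi)^{1/2}\|_F .
$$

Then $A/a\in\mathcal A_n$, so $1/a\le t'<t$. By the minimax theorem, some $\bar Q\in\mathcal Q$ satisfies $\operatorname{tr}(\bar QA)\ge1/t$ for all such $A$. That is, $\bar Q\succeq B(\xi^*)/t$.

Write $\bar Q=\sum_l\pi_lQ_l$ as a finite convex combination with $(\xi_l,Q_l)$ admissible. Put $v_l=1+\operatorname{tr}(\bar Q^{-1}Q_l)/|T|$, so that $\sum_l\pi_lv_l=2$. Give probability $\pi_lv_l/2$ to the pair $(\xi_l/v_l,Q_l/v_l)$, which is admissible by homogeneity. The new mean is $\bar Q/2$. Since $Q_l\preceq\operatorname{tr}(\bar Q^{-1}Q_l)\bar Q$, we also have $Q_l/v_l\preceq p\bar Q$. ∎

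The next lemma controls adaptive recruiting. The difficulty is that the best adjustment for the retained variables depends on the entire course of the experiment. We replace that adjustment by its predictable projections, as in the martingale inequality of Stein (1970). The proof also uses the moment argument of Garsia (1973) and the hyperbolic cosine device of Pinelis (1994); both are given in full.

Let $\bar\Xi_n$ be the closure of $\Xi_n$, and put $\ell=\log(eM/n)\ge1$. Given conformable matrices $U_i$, $Z_i$ and a positive definite matrix $P$, define the symmetric matrix $K(\xi)$ by

$$
v^\top K(\xi)v=\min_\gamma\Big\{\gamma^\top P\gamma+\sum_i\xi_i\|U_iv-Z_i\gamma\|^2\Big\}. \tag{6}
$$

**Lemma 2.** *Let $\eta>0$, and suppose that $\|K(\xi)\|_F\le\eta$ on $\bar\Xi_n$. Let $s=\sum_t\zeta_t$ be a finite sum adapted to a filtration $(\mathcal F_t)$, where $\zeta_t$ is $N(0,\Delta_t)$ given $\mathcal F_{t-1}$. Suppose that $\Delta=\sum_t\Delta_t$ takes finitely many values and that $\|\Delta\|_F\le\eta$. Then*

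$$
E\sup_{\xi\in\bar\Xi_n}s^\top K(\xi)s\le70\,\eta^2\ell^2 .
$$

**Proof.** The minimizer in (6) is linear in $v$. Hence, for each value of $\Delta$ and each $\xi$,

$$
\min_G\Big\{\|P^{1/2}G\Delta^{1/2}\|_F^2+\sum_i\xi_i\|(U_i-Z_iG)\Delta^{1/2}\|_F^2\Big\}=\operatorname{tr}\{K(\xi)\Delta\}\le\eta^2 .
$$

By the minimax theorem, one matrix $G=G(\Delta)$ makes the expression in braces at most $2\eta^2$ for all $\xi\in\bar\Xi_n$. Put

$$
F_i=U_i-Z_iG,\qquad w_i=\|F_i\Delta^{1/2}\|_F^2,\qquad\omega=2\eta^2/n,\qquad\chi_i=1\{w_i>\omega\}.
$$

Any $n$ of the $w_i$ sum to at most $2\eta^2$. So fewer than $n$ of them exceed $\omega$, and $\sum_i\chi_iw_i\le2\eta^2$.

Write $E_{t-1}$ for conditional expectation given $\mathcal F_{t-1}$, and define

$$
\gamma=\sum_t(E_{t-1}G)\zeta_t,\qquad a_i=\sum_tE_{t-1}(\chi_iF_i)\zeta_t,\qquad z_i=\sum_tE_{t-1}\{(1-\chi_i)F_i\}\zeta_t .
$$

Then $U_is-Z_i\gamma=a_i+z_i$, and (6) gives

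$$
\sup_\xi s^\top K(\xi)s\le\gamma^\top P\gamma+2\sum_i\|a_i\|^2+2\sup_\xi\sum_i\xi_i\|z_i\|^2. \tag{7}
$$

Since $\Delta_t$ is $\mathcal F_{t-1}$-measurable, orthogonality of the increments and Jensen's inequality give

$$
E\|a_i\|^2\le E\sum_t\chi_i\|F_i\Delta_t^{1/2}\|_F^2=E\chi_iw_i .
$$

Thus $\sum_iE\|a_i\|^2\le2\eta^2$. In the same way, $E\gamma^\top P\gamma\le2\eta^2$.

It remains to bound the last term of (7). Fix $i$, and let $v_t$ be the trace of the conditional covariance of the $t$th increment of $z_i$. It is $\mathcal F_{t-1}$-measurable, and Jensen's inequality gives

$$
E_{t-1}\sum_{u\ge t}v_u\le E_{t-1}\{(1-\chi_i)w_i\}\le\omega .
$$

Now $(\sum_tv_t)^j\le j!\sum_{t_1\le\dots\le t_j}v_{t_1}\cdots v_{t_j}$. Summing out the last index repeatedly gives $E(\sum_tv_t)^j\le j!\,\omega^j$. Hence

$$
E\exp\Big(\sum_tv_t/(2\omega)\Big)\le2. \tag{8}
$$

The Hessian of $f(x)=\cosh(\|x\|/\sqrt\omega)$ is at most $f(x)I/\omega$. For $\zeta\sim N(0,\Sigma)$, differentiating $Ef(x+\sqrt u\,\zeta)$ in $u$ therefore gives

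$$
Ef(x+\zeta)\le f(x)\exp\{\operatorname{tr}\Sigma/(2\omega)\}.
$$

Applying this to each increment yields $E[f(z_i)\exp\{-\sum_tv_t/(2\omega)\}]\le1$. By (8) and the Cauchy–Schwarz inequality, $Ef(z_i)^{1/2}\le\sqrt2$. So $x_i=\|z_i\|/\sqrt\omega$ satisfies $\mathrm{pr}(x_i>u)\le2e^{-u/2}$. It follows that

$$
E\sup_\xi\sum_i\xi_ix_i^2\le4n\ell^2+\sum_iE(x_i^2-4\ell^2)_+\le4n\ell^2+16M(\ell+1)e^{-\ell}\le16n\ell^2 .
$$

The expectation of (7) is thus at most $2\eta^2+4\eta^2+64\eta^2\ell^2$. ∎

**Lemma 3.** *Let $\beta_0\in\mathbb R^S$ and $\rho=\rho_S(n)$. There are normal priors $\Pi_0$ and $\Pi_1$, with $\Pi_0$ supported on $\mathbb R^S$ and $E\|\beta-\beta_0\|^2\le2\rho$ under each, that have the following property. Write $\mathrm{pr}_0$ and $\mathrm{pr}_1$ for the corresponding probabilities with standard normal errors. Then every procedure satisfies*

$$
\mathrm{pr}_1(\|\hat\beta-\beta\|\le d)\le\mathrm{pr}_0(N>n)+0.09+(1100\,\ell d^2/\rho)^{1/2}. \tag{9}
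$$

**Proof.** *The priors.* Take $A$ from Lemma 1(b), and take $\bar\xi\in\Xi_n$ with $\max_{A'\in\mathcal A_n}\Phi(\bar\xi,A')\le2\rho$. Put

$$
\varepsilon=1/(100\ell),\qquad R=(\varepsilon A)^{1/2},\qquad P=H_{SS}(\bar\xi),\qquad\bar\Gamma=\Gamma(\bar\xi).
$$

Let $g\sim N(0,P^{-1})$ and

$$
\beta=\beta_0+(g-\bar\Gamma R\theta,\ R\theta).
$$

Under $\Pi_0$ we set $\theta=0$. Under $\Pi_1$ we take $\theta\sim N(0,I)$, independent of $g$. In both cases $E\|\beta-\beta_0\|^2\le\Phi(\bar\xi,A)\le2\rho$.

With $Z_i=X_{i,S}$ and $U_i=(X_{i,T}-X_{i,S}\bar\Gamma)R$, the model becomes

$$
y_i-X_i\beta_0=Z_ig+U_i\theta+e_i .
$$

Define $K$ by (6). Since $\sum_i\bar\xi_iZ_i^\top U_i=0$, we have $\sum_i\bar\xi_i\|U_iv-Z_i\gamma\|^2\ge\gamma^\top P\gamma$. Hence

$$
K(\xi)\preceq RJ(\bar\xi+\xi)R=2RJ\{(\bar\xi+\xi)/2\}R .
$$

For $\xi\in\bar\Xi_n$, the design $(\bar\xi+\xi)/2$ belongs to $\Xi_n$. Because $A\in\mathcal A_n$, it follows that $\|K(\xi)\|_F\le2\varepsilon$.

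*The likelihood.* Let $\mathcal F_t$ be generated by the procedure's randomization and its first $\min(t,N)$ observations. Let $\mathcal D(t)$ be the corresponding set of subjects, which is $\mathcal F_{t-1}$-measurable.

Given $\theta$ and $\mathcal F_{t-1}$, the vector $g$ is normal, with mean affine in $\theta$ and covariance free of $\theta$. The same is then true of the next response. After standardization by its conditional mean and covariance at $\theta=0$, that response is a vector $\nu_t\sim N(O_t\theta,I)$, where $O_t$ is $\mathcal F_{t-1}$-measurable. Put $\zeta_t=O_t^\top\nu_t$ and $\Delta_t=O_t^\top O_t$, both being zero after stopping. The likelihood ratio of $\theta$ against $0$ on $\mathcal F_n$ is

$$
\exp(\theta^\top s-\theta^\top\Delta\theta/2),\qquad s=\sum_{t\le n}\zeta_t,\qquad\Delta=\sum_{t\le n}\Delta_t .
$$

Integrating $g$ out directly and comparing quadratic terms shows that $\Delta=K(1_{\mathcal D(n)})$.

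Under $\mathrm{pr}_0$, the sum $s$ satisfies the assumptions of Lemma 2 with $\eta=2\varepsilon$, and $E_0\|s\|^2=E_0\operatorname{tr}\Delta$. Use $\log\det(I+\Delta)\le\operatorname{tr}\Delta$ and $(I+\Delta)^{-1}\succeq I-\Delta$. The Kullback–Leibler divergence on $\mathcal F_n$ then satisfies

$$
\mathrm{KL}(\mathrm{pr}_0,\mathrm{pr}_1)=\tfrac12E_0\{\log\det(I+\Delta)-s^\top(I+\Delta)^{-1}s\}\le\tfrac12E_0\,s^\top\Delta s. \tag{10}
$$

By Lemma 2 this is at most $140\varepsilon^2\ell^2=0.014$. Pinsker's inequality gives

$$
\mathrm{pr}_1(N>n)\le\mathrm{pr}_0(N>n)+0.09 .
$$

*The posterior.* Put $\xi'=(\bar\xi+1_{\mathcal D(n)})/2\in\Xi_n$. Under $\mathrm{pr}_1$ and given $\mathcal F_n$, the vector $\beta$ is normal, and $\theta$ has covariance $(I+\Delta)^{-1}\succeq I/2$. Given $\theta$ as well, $\beta_S$ has covariance $H_{SS}(\xi')^{-1}/2$. Because $P\bar\Gamma=H_{ST}(\bar\xi)$, its conditional mean is $-\Gamma(\xi')R\theta$ plus a term free of $\theta$. The posterior covariance of $\beta$ therefore has trace at least

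$$
\tfrac12\operatorname{tr}H_{SS}(\xi')^{-1}+\tfrac\varepsilon2\operatorname{tr}\{B(\xi')A\}\ge\tfrac\varepsilon2\Phi(\xi',A)\ge\varepsilon\rho/4 .
$$

A normal vector $\zeta$ with covariance $\Sigma$ and any mean satisfies

$$
\mathrm{pr}(\|\zeta\|\le d)\le\sqrt e\,Ee^{-\|\zeta\|^2/(2d^2)}\le\sqrt e\,\det(I+\Sigma/d^2)^{-1/2}\le(ed^2/\operatorname{tr}\Sigma)^{1/2}. \tag{11}
$$

On $\{N\le n\}$ the estimate $\hat\beta$ is $\mathcal F_n$-measurable. Hence $\mathrm{pr}_1(N\le n,\|\hat\beta-\beta\|\le d)\le(400e\,\ell d^2/\rho)^{1/2}$, and (9) follows. ∎

**Proof of Theorem 1.** Markov's inequality gives $\Pi_0(\|\beta-\beta_0\|^2>100\rho)\le0.02$. It also gives $\mathrm{pr}_\beta(N>n)\le0.02$ for the remaining $\beta\in\mathbb R^S$. Thus $\mathrm{pr}_0(N>n)\le0.04$. By honesty, the left side of (9) is at least $0.9$. Therefore $\rho\le1100\,\ell d^2/0.77^2<1900\,\ell d^2$. ∎

**Proof of Theorem 2.** Put $\delta=e^{-5L}$ and $\tau=216L$. Condition (C3) implies $M\kappa^2d^2\ge p$, so $p\le\alpha e^L$. Also $k\le1/\alpha$, so $pk\le e^L$. The number of statistics (3) is less than $8pk$.

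*Step 1: noise.* Let $e$ be the stacked errors of a fixed set of subjects, and let $F\ne0$ be a fixed matrix. Write $\exp(a\|x\|^2)=E\exp(\sqrt{2a}\,g^\top x)$ with $g$ standard normal. Applying (C1) then gives

$$
E\exp\{\|F(e-Ee)\|^2/(4\|F\|_F^2)\}\le\sqrt2 .
$$

We have $\|FEe\|\le\|F\|_F$, and $1+2\sqrt{5L+1}\le6\sqrt L$ because $L\ge\log10$. Hence

$$
\mathrm{pr}(\|Fe\|>6\sqrt L\,\|F\|_F)\le\delta. \tag{12}
$$

*Step 2: adequacy.* Fix a design $\xi$. A sample for $\xi$ contains the subjects independently, with probabilities $\pi_i\ge\max(\xi_i^0,\xi_i)/3$. Therefore $H(\pi)\succeq H(\xi)/3$ and $H(\pi)\succeq I/(6r)$. After normalization by $H(\pi)$, each summand has norm at most $6r\kappa^2\le6/(C_0L)$, by (C2). By the matrix Chernoff bound, the sample is inadequate with probability at most $pe^{-C_0L/48}\le\delta$. The same bound holds for $\mathcal D_0$.

A sample for $\xi^{[p]}$ has expected size at most $2n_{[p]}(r)/3$. With positive probability it is adequate and has size at most $2n_{[p]}(r)$. This proves that $\mathcal D_*$ exists.

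*Step 3: one statistic.* Condition on all the randomization and on the responses in group 0. This fixes $S=\hat S$ and all the samples, and leaves the law of the errors in groups 1 and 2 unchanged. Consider a statistic (3) whose two samples are adequate. With $u=(2^{-j}Q)^{1/2}\beta_T$, we can write

$$
W=(u+F'e')^\top(u+F''e''),
$$

where $e'$ and $e''$ are independent. Adequacy gives $F'F'^\top\preceq6Q^{1/2}J(\xi)^{-1}Q^{1/2}$, so $\|F'F'^\top\|_F\le6$ by Lemma 1(d). The same holds for $F''$. Consequently $\|F'\|,\|F''\|\le\sqrt6$ and $\|F''^\top F'\|_F\le6$.

Apply (12) to each linear term. For the bilinear term, apply it first to $e''$ given $e'$, and then to $F''^\top F'e'$. With probability at least $1-4\delta$,

$$
\big|W-\|u\|^2\big|\le2\sqrt\tau\,\|u\|+\tau. \tag{13}
$$

On this event, $W\le\tau$ if $u=0$, and $W\ge2\tau$ if $\|u\|^2\ge9\tau$.

*Step 4: honesty.* By (12), $\|\tilde\beta_{\mathcal D_*}-\beta\|\le6\sqrt{6rL}\le d/2$ except on an event of probability at most $\delta$. This bounds the probability of an error at Stage 3.

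For Stage 2, condition on the groups and on the outcome of Stage 1, and write $S=\hat S$. Put $G=(I,\ \Gamma(\xi^S))$ and $B=B(\xi^S)$. The estimate (2) satisfies

$$
\|\hat\beta-\beta\|\le\|G(\tilde\beta_{\mathcal D}-\beta)\|+(\beta_T^\top B\beta_T)^{1/2}.
$$

The matrix $GH(\xi^S)^{-1}G^\top=H_{SS}(\xi^S)^{-1}$ has trace less than $r$. By (12), the probability that $\mathcal D$ is adequate and the first term exceeds $d/2$ is at most $\delta$. This settles the case $\beta_T^\top B\beta_T\le d^2/4$.

Suppose instead that $\beta_T^\top B\beta_T>d^2/4$. Under $\pi^S$, the variable $x=\beta_T^\top Q\beta_T/\beta_T^\top(EQ)\beta_T$ has mean one and lies in $[0,2p]$. Hence

$$
\sum_{j=0}^{j_*}2^j\,\mathrm{pr}(x\ge2^{j-1})\ge E\,x1\{x\ge1/2\}\ge1/2 .
$$

With probability at least $1-e^{-k/2}\ge1-\alpha/4$, some pair generated at some level $j$ therefore has $x\ge2^{j-1}$. For the first such pair, Lemma 1(d) gives

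$$
\|u\|^2\ge\tfrac12\beta_T^\top(EQ)\beta_T\ge\frac{\beta_T^\top B\beta_T}{4r}>\frac{C_0L}{16}\ge9\tau .
$$

By (13), the probability that its samples are adequate and its statistic is at most $\tau$ is at most $4\delta$. In this case the procedure thus stops at Stage 2 with probability at most $\alpha/4+4\delta$.

The total error probability is at most $\alpha/4+6\delta\le\alpha$, which proves (i).

*Step 5: sample size.* The three sets $\mathcal D_g$ have total expected size at most $n_0$. Given the groups and the outcome of Stage 1, the fresh draws have total expected size at most

$$
\{1+k(j_*+1)\}\,n_{\hat S}(r). \tag{14}
$$

Since $n_{\hat S}(r)\le n_{[p]}(r)$, part (iii) follows.

Now let $\beta$ be as in (ii). If $\mathcal D_0$ is adequate, then $H_{\mathcal D_0}\succeq I/(12r)$. By (12), every coordinate of $\tilde\beta_{\mathcal D_0}-\beta$ is then at most $6\sqrt{12rL}<d/2$ in absolute value, except with probability $p\delta$. In that event $\hat S=S$.

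To avoid conditioning on $\hat S$, imagine that the Stage 2 randomization for the true $S$ is generated in advance. By Step 2, each of its samples is inadequate with unconditional probability at most $\delta$. Since $\beta_T=0$, Step 3 shows that each statistic with adequate samples exceeds $\tau$ with probability at most $4\delta$. The procedure therefore selects $S$ and stops at Stage 2 except with probability

$$
(2+p+48pk)\delta\le51e^{-4L}\le e^{-L}.
$$

By Lemma 1(a), the exceptional event contributes at most $Me^{-L}\le(\kappa d)^{-2}\le n_S(r)$ to $E_\beta N$. Together with (14), this proves (ii). ∎

**Proof of Theorem 3.** The upper bound is Theorem 2. For the lower bound, put $n=n_S(C_0Ld^2)-1$, which we may assume is positive. Then $x=\rho_S(n)/d^2\ge C_0L$, and Lemma 1(a) gives $M/n\le M\kappa^2d^2x\le e^Lx$.

Choose $\beta_0\in\mathbb R^S$ with coordinates so large that every point of the neighbourhood in Theorem 1 has $|\beta_j|\ge d$ for all $j\in S$. If $N^*(S,d)<n/50$, Theorem 1 gives $x\le2000(1+L+\log x)$. This is false for $x\ge10^5L$. ∎

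**Proof of Corollary 1.** (i) Condition on $\check\beta$. By Taylor's theorem, the linearized responses follow the linear model with $\sum_i\|Ee_i\|^2=O(M\|\check\beta-\beta\|^4)=o_P(1)$. Together with (C4), this shows that (C1) holds with probability tending to one, uniformly. Conditions (C2) and (C3) hold for small $d$. Asymptotic honesty follows from Theorem 2(i).

The initial sample, and any event of probability $o(1)$, contribute $o(d^{-2})$ to the expected sample size. By Lemma 1(a), this is negligible. In view of Theorem 2(ii), it remains to show that $n_S(r;\beta')\le n_S(r/4;\beta_0)$ when $\|\beta'-\beta_0\|\le2d^{1/2}$ and $d$ is small.

Put $n=n_S(r/4;\beta_0)$. Lemma 1(c) gives $\bar\xi\in\Xi_n$ with $H(\bar\xi;\beta_0)\succeq2I/r$. Uniformly in $\xi$, we have $\|H(\xi;\beta')-H(\xi;\beta_0)\|=O(Md^{1/2})=o(1/r)$. Thus $\xi'=(\xi+\bar\xi)/2$ satisfies

$$
H(\xi';\beta')\succeq H(\xi;\beta_0)/2\qquad(\xi\in\Xi_n).
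$$

It follows that if $A\in\mathcal A_n$ at $\beta'$, then $A/2\in\mathcal A_n$ at $\beta_0$. By (4), also $\Psi(\xi',A;\beta')\le2\Psi(\xi,A/2;\beta_0)$. Now (5) gives $\rho_S(n;\beta')\le4\rho_S(n;\beta_0)<r$, as required.

(ii) For $\beta$ near $\beta_0$, normal errors with covariance $V_i(\beta_0)/4$ satisfy (C4). The standardized linear approximation at $\beta_0$ has covariates $2X_i(\beta_0)$, and its criterion is $\rho=\rho_S(n;\beta_0)/4$.

Take $n=n_S(4C_0Ld^2;\beta_0)-1$. Then $x=\rho/d^2\ge C_0L$ and $M/n\le4M\kappa^2d^2x\le e^Lx$. By Lemma 1(a), $n$ is of order $d^{-2}$, and $\rho\le(M/n)\operatorname{tr}H(\mathbf 1;\beta_0)^{-1}=O(d^2)$. Both priors of Lemma 3 therefore have $\|\beta-\beta_0\|=O_P(d)$.

At distance $O(d)$ from $\beta_0$, the laws of all responses in the pool under the nonlinear and linear models differ by $O(\sqrt M\,d^2)=o(1)$ in total variation. The law of the initial sample differs by $o(1)$ from its law at $\beta_0$, so that sample may be treated as independent randomization. Hence (9) holds in the nonlinear model up to $o(1)$. If $\bar N<n/50$, the proof of Theorem 1 gives $x\le2000(1+L+\log x)$ for small $d$. This is false, as before. ∎

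**Proof of Corollary 2.** (i) The diagonal entries of $H(\xi)$ are at most $bn$, so $\operatorname{tr}H_{SS}(\xi)^{-1}\ge p_0/(bn)$. For the upper bound, use the uniform design $u=(n/M)\mathbf 1$. It has $(n/b)I\preceq J(u)\preceq bnI$. Evaluating $H(u)$ at vectors $(-\Gamma(u)v,v)$ shows that $B(u)\preceq b^2I$. Hence

$$
\rho_S(n)\le bp_0/n+b^2\max_{A\in\mathcal A_n}\operatorname{tr}A. \tag{15}
$$

Every $A\in\mathcal A_n$ has $\|A\|_F\le b/n$, and so $\operatorname{tr}A\le b\sqrt p/n$.

(ii) Fix a stratum, and write its average of the $X_i^\top X_i$ as $(Z,U)^\top(Z,U)$, where $Z$ and $U$ have $q$ rows. Then $\|Z\|^2\le bp_0$. Let $\xi$ consist of $u/2$ together with weight $t=n/(2p_0)$ spread evenly over the stratum. This design belongs to $\Xi_n$, and

$$
H(\xi)\succeq\frac n{2b}\operatorname{diag}(I,0)+t(Z,U)^\top(Z,U).
$$

Taking Schur complements gives

$$
J(\xi)\succeq t\,U^\top\{I+(2bt/n)ZZ^\top\}^{-1}U\succeq t\,U^\top U/(1+b^2).
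$$

For $A\in\mathcal A_n$, it follows that

$$
\operatorname{tr}(UAU^\top)\le\sqrt q\,\|UAU^\top\|_F\le(1+b^2)\sqrt q/t .
$$

Averaging over strata in proportion to their sizes gives $\operatorname{tr}A\le b(1+b^2)\sqrt q/t$. The bound on $\rho_S(n)$ now follows from (15). The bound on $N^*$ follows from Theorem 3 with $n$ of order $p_0\sqrt q/r$. If this $n$ exceeds $M$, it follows from $N\le M$.

(iii) Let $X$ be an $n\times p$ matrix of independent signs. Each of the following holds with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorems 4.4.5 and 4.6.1):

- $\|X\|\le C(\sqrt n+\sqrt p+t)$;
- for $n\ge p$, all singular values of $X$ lie within $C(\sqrt p+t)$ of $\sqrt n$.

The second statement, with $n=M$ and $t^2=p$, gives $2$-regularity. Apply the first with $t^2=p+2n\ell$ to each of the at most $e^{n\ell}$ sets of $n$ subjects, and sum over $n$. With total probability at least $1-4e^{-p}$, the pool is regular and, by convexity, $\|H(\xi)\|\le C(n\ell+p)$ for all $n$ and all $\xi\in\Xi_n$.

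On this event $I/\{C\sqrt{|T|}\,(n\ell+p)\}$ belongs to $\mathcal A_n$. For $p_0\le p/2$, therefore,

$$
\rho_S(n)\ge c\sqrt p/(n\ell+p).
$$

Take $n=n_S(C_0Ld^2)$, so that $n\ell+p\ge c\sqrt p/(Ld^2)$. Lemma 1(a) gives $\ell\le CL$, and (C2) gives $d^{-2}\ge p$. If $L$ is at most a sufficiently small multiple of $\sqrt p$, the term $p$ can be absorbed. We obtain $n\ge c\sqrt p/(L^2d^2)\ge2$, and Theorem 3 completes the proof. ∎

**Proof of Proposition 1.** Put $\lambda=\sqrt p/(500d^2)$ and $a=1/(10\lambda\sqrt p)$. Interrupt the procedure just before any recruitment that would make $\|H_{\mathcal D}\|>\lambda$. Compare $\beta=\beta_0$ with $\beta\sim N(\beta_0,aI)$ in the interrupted experiment.

The calculation leading to (10) applies with $\Delta=aH_{\mathcal D}\preceq a\lambda I$. It bounds the divergence by $(a\lambda)^2p/2=1/200$, so the total variation distance is at most $0.05$. Under the second prior, the posterior covariance $a(I+\Delta)^{-1}$ has trace at least $ap/2=25d^2$. By honesty and (11),

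$$
0.9\le\mathrm{pr}_{\beta_0}(\text{interruption})+0.05+\sqrt e/5 .
$$

The probability of interruption therefore exceeds $1/2$. ∎
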